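# Tier Auditing: Towards Optimal Comparison of Populations over Latent Success Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two populations often involves a latent success probability that can be inspected only through repeated binary outcomes. Learning its distribution to Wasserstein error $\varepsilon$ is known to take $\Theta(\varepsilon^{-3})$ outcomes, and adaptive sampling does not help. In this paper, we investigate the cost of measuring the distance between two such distributions without learning either. We propose *Tier Auditing*, a procedure that follows the same individual through one refinement of measurement and aggregates the resulting changes in an absolute gap. With no assumption on the distributions, we prove that $\Theta(\varepsilon^{-2}\log^3(1/\varepsilon))$ outcomes are necessary and sufficient for estimating the distance, while every design fixed in advance needs $\Omega(\varepsilon^{-3}/\log^2(1/\varepsilon))$. Furthermore, we show that testing equality takes $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ outcomes. Measuring a disparity therefore costs exactly one more logarithm than detecting it.

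## 1 Introduction

Many comparisons between populations concern a quantity that nobody observes: a borrower has a probability of repaying, an examinee has a probability of answering correctly, and a prompt has a probability of being solved by a language model. To see how this quantity is distributed, one has to observe individuals repeatedly. The cost of the comparison, in turn, depends on how one decides whom to observe again.

Various questions about such populations have been studied in the literature: learning the latent distribution with a common number of outcomes per individual (Lord, 1965; Tian et al., 2017; Vinayak et al., 2019) or under a total budget (Liu, 2027); testing its fit to a reference (Kania et al., 2025; Dewasurendra, 2026a); and adaptively estimating a proportion or a quantile (Lee & Valiant, 2021; Wang et al., 2022). These results do not determine the cost of estimating the Wasserstein distance between two latent distributions. The best upper bound we know of is $O(\varepsilon^{-3})$, obtained by learning both. That route cannot be improved, even with adaptive sampling (Liu, 2027).

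In order to get below the cost of learning, we use a decomposition that has a parallel in long-term fairness. Tang et al. (2023) call the latent success probability a *tier* and measure imbalance by an expected absolute gap. They analyze it one step at a time, following the same individual across the step and aggregating the changes afterwards. Their step is a decision that moves the tier. Our step refines the measurement of the tier. Our contributions are the following:

- We prove that static designs cannot estimate the distance much more cheaply than they learn the distributions: they need $\Omega(\varepsilon^{-3}/\log^2(1/\varepsilon))$ outcomes.
- We prove that the adaptive cost of estimating the distance is $\Theta(\varepsilon^{-2}\log^3(1/\varepsilon))$.
- We prove that the adaptive cost of two-sample testing is $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$.

## 2 Problem Setup

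In this section, we first describe in Section 2.1 how outcomes are collected. Then in Section 2.2, we define the two auditing tasks.

### 2.1 Modeling of Selectively Observed Labels

There are two groups $a\in\{0,1\}$. Individuals of group $a$ have independent, unobserved tiers $H\sim P_a$, where $P_a$ is an arbitrary distribution on $[0,1]$. At each step the auditor either recruits a new individual from a group of its choice or revisits an earlier individual. It then receives one *label* $Y\sim\mathrm{Bernoulli}(H)$. Labels are independent given the tiers.

An *adaptive* auditor may base each choice on all earlier labels and on private randomness. A *static* auditor fixes the number of labels of every individual before seeing any data, and these numbers may be unequal. An auditor has *budget* $B$ if it takes at most $B$ labels on every run.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants. Throughout, $\varepsilon$ is smaller than an absolute constant. The *cost* of a subroutine is its expected number of labels.

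### 2.2 The Notion of Tier Auditing

Let $F_a$ be the distribution function of $P_a$, and let $\varphi=F_0-F_1$. The 1-Wasserstein distance between the groups is

$$W=W_1(P_0,P_1)=\int_0^1|\varphi(x)|\,dx .$$

**Definition 2.1 (Tier Auditing).** An auditor *estimates the imbalance* to accuracy $\varepsilon$ if, for all $P_0,P_1$, its output is within $\varepsilon$ of $W$ with probability at least $2/3$. It *tests balance* at separation $\varepsilon$ if it accepts whenever $P_0=P_1$ and rejects whenever $W\ge\varepsilon$, each with probability at least $2/3$. We denote the smallest adaptive budgets for these tasks by $B_{\rm est}(\varepsilon)$ and $B_{\rm test}(\varepsilon)$.

The distance $W$ vanishes exactly when tier and group are independent, which is the balance condition of Tang et al. (2023). Besides, they write the tier as $f(a,E)$ with exogenous noise $E$ and work with the gap $\mathbb E|f(0,E)-f(1,E)|$. The distance $W$ is the smallest such gap compatible with $P_0$ and $P_1$.

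## 3 Characterizing Tier Imbalance

In Section 3.1, we decompose $W$ into one-step changes. In Section 3.2, we quantify what it costs to observe them.

### 3.1 One-step Refinement of the Gap

Let $\bar Y_k$ be the mean of $4^k$ labels of one individual. We define the gap at *level* $k\ge0$ by

$$\varphi_k(x)=\mathbb P(\bar Y_k\le x\mid a=0)-\mathbb P(\bar Y_k\le x\mid a=1),\qquad \varphi_{-1}=0 .$$

One step of refinement changes the absolute gap by

$$|\varphi_k|-|\varphi_{k-1}|=\operatorname{sgn}(\varphi_k)\,(\varphi_k-\varphi_{k-1})+\big(\operatorname{sgn}\varphi_k-\operatorname{sgn}\varphi_{k-1}\big)\,\varphi_{k-1}. \tag{1}$$

The integral of (1) is our counterpart of the Single-step Tier Imbalance Reduction term of Tang et al. (2023). Its first part comes from individuals whose running mean crosses $x$ during the step. Its second part comes from thresholds $x$ at which the gap changes sign. Our auditor concentrates its labels on these two kinds of events.

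### 3.2 Local Mass and Local Measurements

Crossings come mostly from tiers near $x$, so we define

$$w_k(h,x)=(1+2^k|h-x|)^{-3/2},\qquad m_k(x)=\int w_k(h,x)\,\frac{dP_0+dP_1}{2}(h),\qquad V_k(x)=\sum_{i=0}^k2^im_i(x).$$

**Fact 3.1.** *We have $m_0\ge1/3$ and $m_k/3\le m_{k+1}\le m_k\le1$. Moreover,*

$$\int_0^1m_k\le4\cdot2^{-k},\qquad \int_0^1V_k\le4(k+1),\qquad |\varphi_k(x)-\varphi(x)|\lesssim m_k(x).$$

The last bound follows from Hoeffding's inequality, which gives

$$\mathbb P\big(\mathbf 1\{\bar Y_k\le x\}\ne\mathbf 1\{h\le x\}\,\big|\,H=h\big)\le e^{-2\cdot4^k(h-x)^2}\lesssim w_k(h,x)^2. \tag{2}$$

The other bounds are immediate from the form of $w_k$.

**Proposition 3.2 (Local measurements).** *Given $x$ and $k$, an auditor can generate each of the following from fresh individuals, without knowing $P_0$ or $P_1$.*

1. *A variable $X_k$ with mean $\varphi_k(x)-\varphi_{k-1}(x)$, second moment $\lesssim m_k(x)$, and cost $\lesssim4^km_k(x)$.*
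2. *For any $n\ge2^k$, a variable $\hat\varphi_k(x;n)$ with mean $\varphi_k(x)$, variance $\lesssim V_k(x)/n$, and cost $\lesssim nV_k(x)$.*
3. *A pilot estimate $\tilde m_k\in(0,1]$ with cost $\lesssim4^k\log(1/\varepsilon)$ that lies in $[m_k(x)/C_1,\,C_1m_k(x)]$ with probability at least $1-\varepsilon^4$. Here $C_1\ge1$ is an absolute constant.*

The local mass governs both variance and cost. It is controlled only on average over $x$, because the distributions may have atoms or fractal support. The pilot estimates let us adjust to it one threshold at a time.

## 4 The Label Complexity of Tier Auditing

In this section, we begin with a negative result for static designs. We then determine what adaptive designs can achieve. Proofs are given in Appendix C.

### 4.1 The General Impossibility of Cheap Static Auditing

**Theorem 4.1.** *Every static auditor that estimates the imbalance to accuracy $\varepsilon$ has budget $B\gtrsim\varepsilon^{-3}/\log^2(1/\varepsilon)$, even if $P_1$ is known.*

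A static design learns both distributions with $O(\varepsilon^{-3})$ labels (Liu, 2027). Unequal replication alone therefore saves at most logarithmic factors over learning.

### 4.2 Possibility and Limits of Adaptive Auditing

#### 4.2.1 Estimating the Imbalance

**Theorem 4.2.** *We have*

$$B_{\rm est}(\varepsilon)\asymp\varepsilon^{-2}\log^3(1/\varepsilon).$$

*The lower bound holds even if $P_1$ is known.*

Compared to Theorem 4.1, adaptivity lowers the exponent from $3$ to $2$, although it brings no gain for learning. In the lower bound, two logarithms arise because a gap can be spread over all scales of the tier. The third arises because the size of the gap can vary over many scales from one location to another.

#### 4.2.2 Testing Balance

**Theorem 4.3.** *We have*

$$B_{\rm test}(\varepsilon)\asymp\varepsilon^{-2}\log^2(1/\varepsilon).$$

*The lower bound holds even if $P_1$ is known.*

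A tester needs to find only one threshold with a nonzero gap, and this removes the third logarithm. Labels from a known distribution can be simulated, so Theorems 4.2 and 4.3 also give the exact worst-case orders for the one-sample problems.

## 5 Conclusion and Future Work

In this paper, we determine up to constant factors how many labels it takes to estimate, and to test, the Wasserstein distance between two distributions of latent success probabilities. Both tasks are polynomially cheaper than learning, and for estimation we show that this saving requires adaptivity. Future work includes vector-valued tiers and audits during which the tiers respond to being observed.

---

## A Detailed Discussions on Related Works

### A.1 Learning and Testing Populations of Parameters

Liu (2027) shows that the minimax learning error under budget $B$ has order $(B\log B)^{-1/4}$ with equal replication and $B^{-1/3}$ in general. That estimator also pairs a long record with its own prefix. Kania et al. (2025) show that, with equal replication, worst-case goodness-of-fit testing is essentially as hard as learning.

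The closest work on adaptive testing is Dewasurendra (2026a). As described by Liu (2027), it determines how many batches are needed to attain the optimal goodness-of-fit cost up to logarithmic factors. We therefore claim no priority for the exponent in one-sample testing. Theorem 4.3 treats two unknown populations and determines the logarithmic factor.

### A.2 Adaptive Estimation of Functionals

Telescoping over resolutions is multilevel Monte Carlo (Giles, 2008), and the random choice of depth follows Rhee & Glynn (2015). Spending more labels near a threshold is an idea of Broadie et al. (2011). Giles & Haji-Ali (2019) combine it with multilevel sampling to estimate one threshold probability at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ under a bounded-density assumption. Lee & Valiant (2021) estimate such a probability under a gap assumption, and Wang et al. (2022) estimate quantiles under regularity assumptions.

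Dewasurendra (2026b;c) studies nested expectations with Lipschitz or kinked outer functions. We know these two preprints only by title. The squared logarithm and the single logarithm in our lower bounds may each appear there in isolation, and we claim no priority for either. Theorem 4.2 concerns a supremum over all Lipschitz functions. It shows that the two effects multiply and that nothing further is lost.

Our pilot uses the stopping rule of Dagum et al. (2000). The tester uses Levin's work investment strategy (see Goldreich, 2017). The static lower bound uses the moment matching method of Lepski et al. (1999).

## B Additional Results, Technical Details, and Discussions

In Appendix B.1, we present a sequential rule for deciding signs. In Appendix B.2, we construct the populations used in all three lower bounds. In Appendix B.3, we discuss limitations.

### B.1 A Sequential Sign Rule

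**Lemma B.1.** *Let $r>0$ and $L\ge2$ be known. Suppose that for every $n\ge1$ we can draw an unbiased estimate of a number $z$ with variance at most $r^2/n$ and cost at most $cn$. Put $\lambda=|z|/r$. Let $\chi=\lambda^{-2}$ if $\lambda>1/2$, and $\chi=0$ otherwise. We can generate $T\in\{-1,0,1\}$ such that:*

1. *$\mathbb P(T\neq0)\lesssim1/L$ if $\lambda\le1/2$;*
2. *$\mathbb P(T\ne\operatorname{sgn}z)\lesssim\lambda^{-4}$;*
3. *the cost is $\lesssim c(1+L\chi)$.*

*Proof.* Let $q=\lceil\log_2L\rceil$. At stage $j=0,\dots,q$, let $A_j$ be the median of three fresh estimates with $n=2^j$. By Chebyshev's inequality,

$$\mathbb P(|A_j-z|\ge yr)\le3\cdot4^{-j}y^{-4}.$$

Stop with $T=0$ if $|A_j|<r$. Stop with $T=\operatorname{sgn}A_j$ if $|A_j|\ge2^{(q-j)/2}r$. Otherwise continue. The rule stops by stage $q$.

Suppose $\lambda\le1/2$. A nonzero output at stage $j$ needs a deviation of $2^{(q-j)/2}r/2$, which has probability $\lesssim4^{-q}$. Summing over $j$ proves item 1. Continuing past stage $j$ has probability $\lesssim4^{-j}$, and the next stage costs $\lesssim c2^j$. The total cost is thus $\lesssim c$.

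Suppose $\lambda>1/2$. If $2^j\ge2^{q+2}/\lambda^2$, continuing past stage $j$ needs a deviation of $\lambda r/2$, which has probability $\lesssim4^{-j}$. The remaining $j$ contribute cost $\lesssim c2^q/\lambda^2$. This proves item 3.

Item 2 is trivial for $\lambda<2$. For $\lambda\ge2$, a wrong output needs a deviation of $\lambda r/2$ at some stage, and we sum over the stages. ∎

### B.2 A Family of Hard Populations

Fix integers $M,R\ge1$. Draw a *block* $b$ uniformly from $\{1,\dots,M\}$ and independent uniform digits $\xi_1,\dots,\xi_R\in\{-1,0,1\}$. Let $\nu$ be the law of

$$H=\frac14+\frac{b-1/2}{2M}+\sum_{\ell=1}^Rd_\ell\xi_\ell,\qquad d_\ell=\frac{4^{-\ell}}{2M}.$$

The blocks occupy disjoint subintervals of $[1/4,3/4]$, and $H$ determines $(b,\xi)$. Put

$$\psi(\pm1)=1,\qquad \psi(0)=-2,\qquad u(H)=\sum_{\ell=1}^R\psi(\xi_\ell)/d_\ell .$$

Then $u$ has mean zero in every block, and $|u|\le6M4^R$. We call $\theta\in\mathbb R^M$ *admissible* if $\max_b|\theta_b|\le1/(12M4^R)$. For such $\theta$, let $\nu_\theta$ have density $1+\theta_bu\in[1/2,3/2]$ with respect to $\nu$.

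**Lemma B.2.** *We have $W_1(\nu_\theta,\nu)=\frac\kappa M\sum_b|\theta_b|$, where $\kappa\ge R/6$ does not depend on $\theta$. If $R=1$, then $\kappa=2/3$.*

*Proof.* Block $b$ changes the distribution function by $(\theta_b/M)\,\mathbb E_\nu[u\mathbf 1\{H\le x\}\mid b]$, which vanishes outside the interval of that block. The identity follows with $\kappa=\int|\mathbb E_\nu[u\mathbf 1\{H\le x\}\mid b]|\,dx$. For $R=1$ the integrand equals $1/(3d_1)$ on an interval of length $2d_1$.

Within one block, let $f(H)=\sum_\ell d_\ell\psi(\xi_\ell)$. Two points whose digits first differ at $\ell$ are at least $d_\ell/3$ apart, and their values of $f$ differ by at most $4d_\ell$. Hence $f$ extends to a $12$-Lipschitz function. Integration by parts gives $12\kappa\ge\mathbb E_\nu[uf\mid b]=2R$. ∎

In the lower bounds we take $P_0=\nu_\theta$ and $P_1=\nu$. Labels from group 1 can be simulated, so we ignore them. We draw $B$ individuals from $P_0$ in advance and reveal their blocks $b_i$, which can only help the auditor. Let $\mathcal F_t$ contain these blocks, the private randomness, and the first $t$ labels, with idle steps added after the auditor stops.

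Let $s_{i,t}$ be the posterior mean of $u(H_i)$ under the prior $\nu$, given $b_i$ and the labels of individual $i$ up to time $t$. Write $s_i=s_{i,B}$, and let $N_i$ be the final number of labels of $i$. The choices of the auditor cancel in likelihood ratios. The density of the transcript on $\mathcal F_t$ under $\theta$, relative to $\theta=0$, is therefore

$$\prod_i(1+\theta_{b_i}s_{i,t}). \tag{3}$$

**Lemma B.3.** *Suppose $\theta_b=0$. The other coordinates may be fixed or random. Conditionally on $\mathcal F_0$, the processes $(s_{i,t})_t$ with $b_i=b$ are orthogonal martingales starting from zero, and $\mathbb E s_i^2\lesssim\mathbb E N_i$. The constant does not depend on $M$ or $R$.*

*Proof.* The likelihood factorizes over individuals, so $s_{i,t}=\mathbb E[u(H_i)\mid\mathcal F_t]$. At most one of these martingales moves at each step, which gives orthogonality.

Fix $i$ and drop it from the notation. Let $N^+$ count its positive labels, and put

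$$g(h)=h^{N^+}(1-h)^{N-N^+},\qquad \Gamma=N+(N^+-NH)^2 .$$

Given the tiers, $N^+-NH$ is the final value of a martingale with conditional variance at most $1/4$ per label of this individual. Hence $\mathbb E\Gamma\le\frac54\mathbb EN$.

Let $h_{-1},h_0,h_1$ be the three points obtained from $H$ by varying digit $\ell$. The conditional mean of $\psi(\xi_\ell)$, given $\mathcal F_B$ and the other digits, is

$$\sigma_\ell=\frac{g(h_{-1})-2g(h_0)+g(h_1)}{g(h_{-1})+g(h_0)+g(h_1)} .$$

The slope $\alpha=(\log g)'(H)$ satisfies $|\alpha|\lesssim\sqrt\Gamma$, and $|(\log g)''|\le16N$ on $[1/4,3/4]$. If $d_\ell^2\Gamma\le1$, Taylor's theorem gives

$$g(h_z)/g(H)=1+\alpha(h_z-H)+O(d_\ell^2\Gamma).$$

The constant and linear terms cancel in the numerator of $\sigma_\ell$, and the denominator is at least $g(H)$. Since $|\sigma_\ell|\le2$ always, we obtain $|\sigma_\ell|\lesssim\min(1,d_\ell^2\Gamma)$. The $d_\ell$ are geometric, so

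$$\sum_\ell|\sigma_\ell|/d_\ell\lesssim\sum_\ell\min(1/d_\ell,\,d_\ell\Gamma)\lesssim\sqrt\Gamma .$$

Finally, $s=\mathbb E[\sum_\ell\sigma_\ell/d_\ell\mid\mathcal F_B]$, and Jensen's inequality gives $\mathbb Es^2\lesssim\mathbb E\Gamma$. ∎

Thus the distance grows linearly in $R$ while the information per label stays bounded. We will also use the following standard reduction.

**Fact B.4.** *Suppose that under two priors on $\theta$ the means of $W$ differ by at least $4\varepsilon$, and both standard deviations are at most $\varepsilon/10$. For any auditor that estimates the imbalance to accuracy $\varepsilon$, the two laws of the transcript have total variation distance at least $0.3$.*

Indeed, by Chebyshev's inequality, comparing the output with the midpoint of the means identifies each prior with probability at least $2/3-0.01$.

### B.3 Potential Limitations of Our Work

We assume that tiers stay fixed during the audit and that recruitment has no separate cost. Our bounds are worst-case, and we have not optimized the constants. For static estimation, a factor $\log^2(1/\varepsilon)$ remains between Theorem 4.1 and the cost of learning.

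## C Proof of Results

In this section, we prove Proposition 3.2 and the three theorems. Each theorem receives a short sketch before its full proof.

### C.1 Proof for Proposition 3.2

*Proof.* We first describe how to *screen* an individual with tier $h$. For $j=k,k-1,\dots,1$, take $6j4^{k-j}$ new labels, and stop if their mean is farther than $2^{j-k}$ from $x$. Let $J$ be the stage at which we stop, with $J=0$ if we never do. Output $\omega=2^{-3J/2}$. With $w=w_k(h,x)$, we claim that

$$\mathbb E\omega\asymp w,\qquad \mathbb E[1/\omega]\lesssim1/w,\qquad \text{cost}\lesssim4^kw. \tag{4}$$

Put $y=1+2^k|h-x|$, so that $w=y^{-3/2}$. By Hoeffding's inequality, the mean at stage $j$ deviates from $h$ by $2^{j-k-1}$ or more with probability at most $2e^{-3j}$. If $2^j\ge2y$, stopping at $j$ requires such a deviation. Therefore

$$\mathbb E[1/\omega]\le(2y)^{3/2}+\sum_{j\ge1}2e^{-3j}2^{3j/2}\lesssim1/w,$$

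and $\mathbb E\omega\gtrsim w$ by Jensen's inequality.

All stages together use $O(4^k)$ labels, so the remaining bounds in (4) are trivial when $y<8$. Otherwise let $j_1=\lfloor\log_2(y/4)\rfloor\in[1,k]$. Then $|h-x|\ge2^{j_1+1-k}$, so $\mathbb P(J<j_1)\le2e^{-3j_1}\lesssim y^{-3}$. This gives $\mathbb E\omega\lesssim y^{-3/2}$ and cost $\lesssim j_14^{k-j_1}+4^ky^{-3}\lesssim4^kw$.

*Item 1.* Screen a fresh individual. With probability $1-\omega$ return $0$. Otherwise take $4^k$ new labels from the same individual and return

$$\big(\mathbf 1\{\bar Y_k\le x\}-\mathbf 1\{\bar Y_{k-1}\le x\}\big)/\omega .$$

Here $\bar Y_{k-1}$ uses the first quarter of the new labels, and the second indicator is omitted when $k=0$. Given $h$, the output is unbiased for the difference of the two indicators. By (2) and (4), its second moment is $\lesssim w^2\,\mathbb E[1/\omega]\lesssim w$, and its cost is $\lesssim4^kw$. (For $k=0$ we use $w\asymp1$.) Let $X_k$ be the output for group 0 minus an independent output for group 1.

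*Item 2.* For each $i\le k$, average $\lceil n2^{-i}\rceil\le2n2^{-i}$ independent copies of $X_i$, and add the averages.

*Item 3.* Screen individuals from uniformly random groups until their outputs sum to at least $K=\lceil C\log(1/\varepsilon)\rceil$. If this takes $N$ individuals, return $\tilde m_k=K/N\le1$. The outputs lie in $[0,1]$ and have mean $\bar\omega\asymp m_k(x)$. For large $C$, Chernoff's bounds give $K/(2\bar\omega)\le N\le\lceil2K/\bar\omega\rceil$ with probability at least $1-\varepsilon^4$. By Wald's identity, $\mathbb EN\le(K+1)/\bar\omega$, and the cost is $\lesssim4^km_k(x)\,\mathbb EN\lesssim K4^k$. ∎

**A convention for the upper bounds.** Both auditors below run at most $\varepsilon^{-3}$ pilots. We analyze idealized versions in which each $\tilde m_k$ is projected onto $[m_k/C_1,C_1m_k]$. The real and idealized runs coincide with probability at least $1-\varepsilon$. In the idealized run, the values

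$$\hat m_k=\min_{i\le k}\tilde m_i$$

are nonincreasing, at most $1$, and in $[m_k/C_1,C_1m_k]$. It suffices to bound the expected cost and obtain success probability $0.9$. Halting at $20$ times the cost bound then gives a hard budget and success probability at least $2/3$.

### C.2 Proof for Theorem 4.1

*Proof (sketch).* A static design spreads its labels evenly over the blocks. Two priors on $\theta_b$ with many matching moments are then indistinguishable, although they give different means to $|\theta_b|$.

*Proof (full).* We use the following result (Cai & Low, 2011, Lemma 1, together with Bernstein's rate for polynomial approximation of $|x|$). There is $c_0\in(0,1)$ such that, for every even $q\ge2$, two probability measures on $[-1,1]$ share their first $q$ moments while their first absolute moments differ by at least $c_0/q$.

Take

$$R=1,\qquad q=2\lceil\log_2(1/\varepsilon)\rceil,\qquad \rho=6q\varepsilon/c_0,\qquad M=\lfloor1/(48\rho)\rfloor .$$

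Rescale the two measures to $[-\rho,\rho]$, and draw the $\theta_b$ independently from one of them. Then $\theta$ is admissible. By Lemma B.2, the means of $W$ differ by at least $4\varepsilon$, and the standard deviations are at most $\rho/\sqrt M=o(\varepsilon)$. Hence Fact B.4 applies.

Condition on the private randomness, so that the $N_i$ are fixed. We switch from one prior to the other one block at a time. When switching block $b$, use as reference the law with $\theta_b=0$ and the other coordinates drawn as in the current hybrid. Under this law the variables $v_i=\mathbf 1\{b_i=b\}s_i$ are independent and centered. Lemma B.3 gives $\sum_i\mathbb Ev_i^2\le CB/M$.

By (3), the density for $\theta_b=z$ is $\prod_i(1+zv_i)=\sum_jz^je_j$, where $e_j$ is the $j$-th elementary symmetric polynomial in the $v_i$. The $e_j$ are orthogonal, and $\mathbb Ee_j^2\le(CB/M)^j/j!$. The terms with $j\le q$ agree under the two priors. The switch therefore changes the law in total variation by at most

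$$\Big(\sum_{j>q}\frac{(C\rho^2B/M)^j}{j!}\Big)^{1/2}.$$

If $C\rho^2B/M\le q/(4e)$, this is at most $2^{-q}\le\varepsilon^2$. The total change is then at most $M\varepsilon^2\le\varepsilon$, contradicting Fact B.4. Hence $B\gtrsim qM/\rho^2\asymp\varepsilon^{-3}/q^2$. ∎

### C.3 Proof for Theorem 4.2

*Proof (sketch).* For the upper bound, we estimate (1) at a random threshold and up to a random level. Signs are set to zero until the gap emerges from the noise, and we show that only a few levels, suitably weighted, are near this transition. With $L\asymp\log(1/\varepsilon)$, one round has variance $O(L)$ and cost $O(L^2)$. For the lower bound, we spread $|\theta_b|$ over $R\asymp L$ magnitudes and show that the auditor must pay for all of them on the blocks with $\theta_b=0$.

*Proof (full).* **Upper bound.** Let $L=\lceil2\log_2(1/\varepsilon)\rceil$.

*Step 1: one round.* Draw $x$ and $U$ independently and uniformly from $[0,1]$. From the pilots at $x$, define

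$$n_k=\frac{2^k}{\hat m_k},\qquad \hat V_k=\sum_{i\le k}2^i\hat m_i,\qquad r_k=C_2\sqrt{\hat V_k/n_k}\ \ge\ C_2\hat m_k .$$

We have $n_k\ge2n_{k-1}$, $\hat V_k\asymp V_k\asymp V_{k-1}$, and $r_k\asymp r_{k-1}$. By Fact 3.1 and Proposition 3.2, we can fix $C_2$ so large that $\hat\varphi_k(x;nn_k)$ has variance at most $r_k^2/n$ for all $n\ge1$, and

$$|\varphi_k-\varphi_{k-1}|\le r_k/16\qquad(k\ge1). \tag{5}$$

Let $T_k$ be the output of Lemma B.1 for $z=\varphi_k(x)$ and $r=r_k$, so that $c\lesssim n_kV_k$. Let $\lambda_k$ and $\chi_k$ be the quantities defined there. Our estimate of (1) is

$$\Xi_k=T_k\bar X_k+(T_k-T'_{k-1})\,\hat\varphi_{k-1}(x;n_k).$$

Here $\bar X_k$ averages $\lceil1/\hat m_k\rceil$ copies of $X_k$, and $T'_{k-1}$ is a fresh copy of $T_{k-1}$. The four ingredients are independent given $x$ and the pilots. The second term is omitted for $k=0$. The round returns

$$Z=\sum_{k=0}^Ln_k\mathbf 1\{U\le1/n_k\}\,\Xi_k .$$

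We compute $\Xi_k$ only if $U\le1/n_k$, and we run pilot $k\ge1$ only if $U\le1/n_{k-1}$. For the analysis, we regard all pilots as drawn in advance. Let $\mathbb E'$ and $\mathbb P'$ be conditional on $x$ and the pilots.

*Step 2: bias.* Put $\bar T_k=\mathbb E'T_k$. Then $\mathbb E'\Xi_k=\bar T_k\varphi_k-\bar T_{k-1}\varphi_{k-1}$, so $\mathbb E'Z=\bar T_L\varphi_L$. By Lemma B.1(2), this differs from $|\varphi_L|$ by $O(r_L)$. The Cauchy–Schwarz inequality and Fact 3.1 give

$$|\mathbb EZ-W|\lesssim\int_0^1m_L+2^{-L/2}\Big(\int_0^1V_L\int_0^1m_L\Big)^{1/2}\lesssim\sqrt L\,2^{-L}=o(\varepsilon).$$

*Step 3: few levels are near the transition.* We claim that

$$\sum_{k=0}^LV_k\chi_k\lesssim V_L. \tag{6}$$

Group the levels by the dyadic interval $[2^g,2^{g+1})$ that contains $\hat V_k$. Each group consists of consecutive levels. Within a group, let $k$ be the first level with $\chi_k>0$, if there is one. Later levels $l$ of the group satisfy $r_l^2\le2^{1-(l-k)}r_k^2$, so their $r_l$ sum to at most $4r_k$.

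Since $|\varphi_k|>r_k/2$, (5) gives $|\varphi_l|\ge r_k/4$ for these levels, and hence $\chi_l\le32\cdot2^{-(l-k)}$. Each group thus contributes $O(2^g)$ to the sum. Summing over $g\le\log_2\hat V_L$ proves (6).

*Step 4: second moment.* For $k\ge1$ we have

$$(1+\lambda_k^2)\,\mathbb P'(T_k\ne T'_{k-1})\lesssim1/L+\chi_k+\chi_{k-1}. \tag{7}$$

There are three cases.

- If $\lambda_k,\lambda_{k-1}\le1/2$, use Lemma B.1(1).
- If $\lambda_k>1$, then by (5) the two gaps have the same sign and $\lambda_{k-1}\gtrsim\lambda_k$. By Lemma B.1(2), the left side is $\lesssim\lambda_k^{-2}=\chi_k$.
- Otherwise both $\lambda_k$ and $\lambda_{k-1}$ are $O(1)$, and one of them exceeds $1/2$. The left side is then $O(1)$ and the right side is $\gtrsim1$.

Next, $\mathbb E'\bar X_k^2\lesssim m_k^2$ and $\mathbb E'\hat\varphi_{k-1}(x;n_k)^2\lesssim r_k^2(1+\lambda_k^2)$. With $\chi_{-1}=0$, (6) and (7) yield

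$$\sum_kn_k\mathbb E'\Xi_k^2\lesssim\sum_k\Big(2^km_k+V_k\big(1/L+\chi_k+\chi_{k-1}\big)\Big)\lesssim V_L .$$

Because $n_k$ at least doubles at each level,

$$\mathbb E'Z^2=\sum_{k,l}n_{\min(k,l)}\mathbb E'[\Xi_k\Xi_l]\le\sum_{k,l}2^{-|k-l|/2}\sqrt{n_k\mathbb E'\Xi_k^2\cdot n_l\mathbb E'\Xi_l^2}\lesssim V_L .$$

Integrating over $x$ gives $\mathbb EZ^2\lesssim L$.

*Step 5: cost.* Generating $\Xi_k$ costs $\lesssim n_kV_k(1+L\chi_k+L\chi_{k-1})$, and it is generated with probability $1/n_k$. By (6), these costs sum to $O(LV_L)$. Pilot $k$ costs $\lesssim L4^k$. It is run with probability $\lesssim2^{-k}m_k$, on an event independent of its own labels, so the pilots also cost $O(LV_L)$. After integrating over $x$, one round costs $O(L^2)$.

By Chebyshev's inequality, the average of $O(L/\varepsilon^2)$ independent rounds is within $\varepsilon$ of $W$ with probability at least $0.9$. Its cost is $O(L^3/\varepsilon^2)$.

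**Lower bound.** We use the family of Appendix B.2 with

$$R=\lfloor\tfrac16\log_2(1/\varepsilon)\rfloor,\qquad M=6400\cdot4^R,\qquad \gamma=8\varepsilon/\kappa\le48\varepsilon/R,\qquad \rho_j=2^j\gamma\quad(1\le j\le R).$$

*Step 1: two priors.* Let $\mu_0$ and $\mu_1$ be symmetric distributions. Under $\mu_0$ each pair $\{\pm\rho_j\}$ has mass $1/(2R)$, and under $\mu_1$ it has mass $(1+\gamma/\rho_j)/(2R)$. The remaining mass is at zero. Note that $\mu_1\ge\mu_0/2$.

Let $\mathbb M_0$ and $\mathbb M_1$ be the laws of the transcript when the $\theta_b$ are drawn independently from $\mu_0$ and $\mu_1$, respectively. These $\theta$ are admissible, because $\rho_RM4^R\lesssim32^R\varepsilon\le\varepsilon^{1/6}$. The means of $W$ differ by $\kappa\gamma/2=4\varepsilon$, and the standard deviations are at most $\kappa\rho_R/\sqrt M=\varepsilon/10$. Fact B.4 and Pinsker's inequality give $\mathrm{KL}(\mathbb M_0\|\mathbb M_1)\gtrsim1$.

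*Step 2: reduction to one block.* Define

$$Z_{b,t}(z)=\prod_{i:\,b_i=b}(1+zs_{i,t}),\qquad \Lambda_b^{(e)}=\int Z_{b,B}\,d\mu_e\quad(e=0,1),\qquad D_b=\frac{\Lambda_b^{(1)}}{\Lambda_b^{(0)}}-1\ge-\frac12 .$$

By (3), $d\mathbb M_1/d\mathbb M_0=\prod_b(1+D_b)$. Each factor is the likelihood ratio for changing the prior of one block, so $D_b$ has mean zero under $\mathbb M_0$. Since $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$,

$$\mathrm{KL}(\mathbb M_0\|\mathbb M_1)\le\sum_b\mathbb E_{\mathbb M_0}D_b^2 .$$

Fix $b$. Let $\mathbb Q$ be the law with $\theta_b=0$ and the other coordinates drawn from $\mu_0$. Then $d\mathbb M_0/d\mathbb Q=\Lambda_b^{(0)}\ge1/2$. The process $S_{j,t}=\frac12\big(Z_{b,t}(\rho_j)+Z_{b,t}(-\rho_j)\big)$ is a positive $\mathbb Q$-martingale. Writing $S_j=S_{j,B}$, we have

$$\Lambda_b^{(0)}=\frac1{2R}\sum_j(1+S_j),\qquad \Lambda_b^{(1)}-\Lambda_b^{(0)}=\frac\gamma{2R}\sum_j\frac{S_j-1}{\rho_j}.$$

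The Cauchy–Schwarz inequality now gives

$$\mathbb E_{\mathbb M_0}D_b^2=\mathbb E_{\mathbb Q}\frac{(\Lambda_b^{(1)}-\Lambda_b^{(0)})^2}{\Lambda_b^{(0)}}\le\frac{\gamma^2}{2R}\sum_j\frac1{\rho_j^2}\,\mathbb E_{\mathbb Q}\frac{(S_j-1)^2}{1+S_j}. \tag{8}$$

*Step 3: summing over magnitudes.* With sums over the individuals in block $b$, put

$$G_t=\Big(\sum_is_{i,t}\Big)^2+\sum_is_{i,t}^2,\qquad G=\max_{t\le B}G_t .$$

Since $|\rho_js_{i,t}|\le1/2$, we have $\log Z_{b,t}(\pm\rho_j)=\pm\rho_j\sum_is_{i,t}+O(\rho_j^2\sum_is_{i,t}^2)$. The first-order terms cancel in $S_{j,t}$. Therefore $|S_{j,t}-1|\lesssim\rho_j^2G_t$ whenever $\rho_j^2G_t\le1$.

Let $\tau$ be the first time at which $\rho_j^2G_t>1$. If there is no such time, then $(S_j-1)^2\lesssim(\rho_j^2G)^2$. Otherwise $S_{j,\tau}\le3S_{j,\tau-1}\lesssim1$, because one step changes a single factor within $[1/2,3/2]$. Optional stopping then gives

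$$\mathbb E_{\mathbb Q}\Big[\frac{(S_j-1)^2}{1+S_j};\,\tau\le B\Big]\le\mathbb E_{\mathbb Q}[1+S_j;\,\tau\le B]=\mathbb E_{\mathbb Q}[1+S_{j,\tau};\,\tau\le B]\lesssim\mathbb Q(\rho_j^2G>1).$$

The $\rho_j$ are geometric, so the sum in (8) is at most a constant times

$$\mathbb E_{\mathbb Q}\sum_j\min(\rho_j^{-2},\,\rho_j^2G^2)\lesssim\mathbb E_{\mathbb Q}G .$$

By Doob's inequality and Lemma B.3,

$$\mathbb E_{\mathbb Q}G\le8\,\mathbb E_{\mathbb Q}\sum_{i:\,b_i=b}s_i^2\lesssim\mathbb E_{\mathbb Q}\sum_{i:\,b_i=b}N_i\le2\,\mathbb E_{\mathbb M_0}\sum_{i:\,b_i=b}N_i .$$

Summing (8) over the blocks yields $1\lesssim\gamma^2B/R$. Hence $B\gtrsim R^3/\varepsilon^2$. ∎

### C.4 Proof for Theorem 4.3

*Proof (sketch).* We sample thresholds in proportion to their noise level, and we examine many of them coarsely and a few precisely. The costs form a geometric series. The lower bound needs only one block of the hard family.

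*Proof (full).* **Upper bound.** For $0\le k\le L$, define

$$p_k=2^km_k+V_k/L,\qquad \zeta_k=C_32^{-k}p_k .$$

By Fact 3.1, we can fix $C_3$ so that $\zeta_0\ge1$ and $|\varphi_k-\varphi|\le\zeta_k/2$. We also have $\zeta_{k-1}\le3\zeta_k$, $\zeta_k\lesssim1$, and $\int_0^1p_k\lesssim1$. Choose $L=\log_2(1/\varepsilon)+O(1)$ so that $\int_0^1\zeta_L\le\varepsilon/2$ for all $P_0,P_1$.

*Step 1: some level has many witnesses.* Suppose $W\ge\varepsilon$, and let $\mathcal A_k=\{x:|\varphi(x)|>\zeta_k(x)\}$. The set $\mathcal A_0$ is empty. If $k$ is the first level with $x\in\mathcal A_k$, then $|\varphi(x)|\le\zeta_{k-1}(x)\le3\zeta_k(x)$. Hence

$$\varepsilon\le\varepsilon/2+3\sum_k\int_{\mathcal A_k}\zeta_k .$$

Since $\sum_k2^{-(L-k)/2}\lesssim1$, some level $k$ satisfies

$$\int_{\mathcal A_k}p_k\gtrsim2^{-3(L-k)/2}. \tag{9}$$

*Step 2: selecting thresholds.* For every level $k$, put $K_k=\lceil C_42^{3(L-k)/2}\rceil$. For every $i\le k$, make $2^iK_k$ independent trials. A trial is active with probability $(\mathbf 1\{i=k\}+1/L)/2$. An active trial draws uniform $x$ and $U$, and it *selects* $x$ if $U\le\hat m_i(x)$.

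Pilot $j\ge1$ is run only if $U\le\hat m_{j-1}(x)$. An active trial thus costs $\lesssim\sum_{j\le i}2^{-j}L4^j\lesssim L2^i$, and all trials of level $k$ together cost $\lesssim K_kL4^k$.

The expected number of thresholds selected at level $k$ in a set $\mathcal A$ is $\asymp K_k\int_{\mathcal A}p_k$. Take $C_4$ large. If $W\ge\varepsilon$, then by (9) and independence, some level $k$ selects a point of $\mathcal A_k$ with probability at least $0.95$.

*Step 3: examining thresholds.* For each $x$ selected at level $k$, run fresh pilots $0,\dots,k$. Substituting them into $\zeta_k$ and dividing by $C_1$ gives a number $\hat\zeta\in[\zeta_k/C_1^2,\,\zeta_k]$.

Put $n=C_5L2^k/\hat\zeta$. For large $C_5$ we have $n\ge2^k$. Since $V_k\le Lp_k$, the estimate $\hat\varphi_k(x;n)$ then has variance at most $\hat\zeta^2/64$ and cost $\lesssim L^24^k$. For any fixed $c>0$, the median of $O(L-k+1)$ copies is within $\hat\zeta/4$ of $\varphi_k(x)$, except with probability $c4^{-(L-k)}$. For small $c$, the expected number of inaccurate medians over all levels is at most $0.05$.

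We reject if some median exceeds its $\hat\zeta/4$ in absolute value. Suppose that all medians are accurate. If $P_0=P_1$, every $\varphi_k$ vanishes and we accept. If level $k$ selects a point of $\mathcal A_k$, then $|\varphi_k|>\zeta_k/2\ge\hat\zeta/2$ there and we reject. The total cost is at most a constant times

$$\sum_{k=0}^L2^{3(L-k)/2}(L-k+1)L^24^k\lesssim L^24^L\asymp\varepsilon^{-2}\log^2(1/\varepsilon).$$

**Lower bound.** Take $M=1$, $R=\lfloor\frac16\log_2(1/\varepsilon)\rfloor$, and $\theta=\varepsilon/\kappa\le6\varepsilon/R$. This $\theta$ is admissible, and $W_1(\nu_\theta,\nu)=\varepsilon$. By (3) and Lemma B.3, the divergence of the transcript law under $P_0=\nu$ from that under $P_0=\nu_\theta$ is

$$-\sum_i\mathbb E\log(1+\theta s_i)\le\theta^2\sum_i\mathbb Es_i^2\lesssim\theta^2B .$$

A valid test forces total variation distance at least $1/3$. By Pinsker's inequality, $B\gtrsim\theta^{-2}\gtrsim R^2/\varepsilon^2$. ∎
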